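\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\gap}{gap}

\title{On the mixing threshold of a spherically lifted spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $n$-vector model on $k$ sites lifts the Ising model to spins on a sphere in $\R^n$. We determine how large $n$ must be for the lifting to remove all bottlenecks from the Gibbs measure: the threshold is $n=k/2$. If $n\ge(1/2+\eps)k$, then at every fixed temperature and for every interaction of bounded operator norm, the spectral gaps of the Glauber and Langevin dynamics are $\Omega(1/k)$ and $\Omega(n/k)$. Both orders are optimal. If $n\le(1/2-\eps)k$, then for some bounded interaction two phases coexist at a fixed temperature, and both gaps are $e^{-\Omega(n)}$. The threshold lies in the range where the Gram matrix of the spins is singular and has no log-concave law. It comes from a competition between the entropy of the condensed modes and a fluctuation determinant. We decide this competition by a sharp inequality for Hadamard products, which we prove with anticommuting matrices.
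\end{abstract}

\section{Introduction}\label{sec:intro}

This work studies how fast local Markov chains equilibrate the $n$-vector model \cite{Stanley}. Each of $k$ sites carries a spin $x_i\in\mathbb{S}^{n-1}$. Write $X=[x_1,\ldots,x_k]$ and $S=X^\top X$. For $\beta>0$ and a symmetric $A\in\R^{k\times k}$, the model is the probability measure
\begin{equation}\label{eq:model}
p(dX)\propto\exp\big(\beta n\tr(AS)\big)\,dx_1\cdots dx_k ,
\end{equation}
where $dx_i$ is uniform on the sphere. The case $n=1$ is the Ising model.

Tang, Khoo and Ying \cite{TKY} proposed \eqref{eq:model} as a setting in which to ask whether over-parameterization helps sampling as it helps optimization. For fixed $k$ and $n\to\infty$, they showed that $S$ concentrates at the solution of a log-determinant regularized semidefinite program. Their argument rests on the density $\det(S)^{(n-k-1)/2}e^{\beta n\tr(AS)}$ of $S$, which is log-concave when $n>k$. For $n<k$, the matrix $S$ lives on a nonconvex set of singular matrices. We ask how much over-parameterization is really needed.

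Known mixing results for general interactions and general $n$ require high temperature. Bauerschmidt and Bodineau \cite{BB} assume $2\beta(\lambda_{\max}(A)-\lambda_{\min}(A))<1$, and Leake and Li \cite{LL} assume that the matrix $(2\beta|A_{ij}|)$ has norm less than one; see also \cite{AKV}. At low temperature, \cite{BM} treats the mean-field ferromagnet. The work \cite{LE} treats very large $\beta$ under assumptions on the critical points, with constants that depend on the instance.

The corresponding question in optimization is well understood. Maximizing $\tr(AS)$ over $X$ is the Burer--Monteiro form \cite{BuMo} of the max-cut relaxation. Once $n(n+1)/2>k$, it has the same value as the relaxation \cite{Barvinok,Pataki}, and for almost every $A$ it has no spurious local maximum \cite{BVB}. The exceptional null set of matrices is empty for $n>k/2$ \cite{BVB} and nonempty for $2\le n\le k/2$ \cite{OSV}.

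We show that sampling at finite temperature has a sharp threshold at $n=k/2$. This does not follow from the landscape results, because the barriers that matter here are entropic. At low temperature the spins may condense along a few modes. The entropy of these modes is $n/2$ times a concave function of their Gram matrix. The fluctuations of the other modes contribute a convex term of order $k$, which can split the measure into phases. Physicists call this order by disorder \cite{CCL}. We prove that the entropy always wins above $k/2$ and can lose below it.

\subsection{Main contributions}\label{sec:main}

We first fix notation. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\circ$ for the entrywise product. The $i$-th column of $\phi\in\R^{n\times k}$ is $\phi_i$. The symbol $\diag$ extracts the diagonal of a matrix or forms a diagonal matrix from a vector.

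The Glauber dynamics resamples each spin from its conditional law at rate one. The Langevin dynamics is the reversible diffusion for $p$ on $(\mathbb{S}^{n-1})^k$. Their Dirichlet forms are
\[
\cE_G(f)=\sum_{i=1}^k\E_p\Var\big(f\mid (x_j)_{j\ne i}\big),\qquad \cE_L(f)=\E_p|\nabla f|^2 .
\]
The spectral gaps $\gap_G$ and $\gap_L$ are the infima of these forms over all $f$ with $\Var_pf=1$.

\paragraph{Fast mixing above $k/2$}
The first statement holds at every fixed temperature and assumes nothing about $A$ beyond its normalization.

\begin{thm}\label{thm:fast}
For $\eps\in(0,1/2)$ and $\beta>0$ there is $c=c(\eps,\beta)>0$ with the following property. If $n\ge2$, $n\ge(1/2+\eps)k$ and $\|A\|\le1$, then
\[
\gap_G\ge c/k,\qquad \gap_L\ge cn/k .
\]
From any initial configuration, the Glauber dynamics is within $\delta$ of $p$ in total variation after time $O_{\eps,\beta}\big(nk^{5/2}+k\log(1/\delta)\big)$.
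\end{thm}

The mean-field ferromagnet attains both orders of the gap; see Section \ref{sec:fastproof}. Theorem \ref{thm:fast} also gives a form of the concentration in \cite{TKY} that holds down to $n=(1/2+\eps)k$. If $\|B\|\le1$, then $f=\tr(BS)/k$ has $|\nabla f|^2\le4/k$, and so $\Var_pf\le4/(cn)$.

\paragraph{Phase coexistence below $k/2$}
The second statement shows that mixing and concentration both fail on the other side.

\begin{thm}\label{thm:slow}
For $\eps\in(0,1/2)$ there are $\beta_0,n_0,c>0$ with the following property. If $\beta\ge\beta_0$ and $n_0\le n\le(1/2-\eps)k$, then for some $A$ with $\|A\|\le1$,
\[
\gap_G\le e^{-cn},\qquad\gap_L\le e^{-cn}.
\]
Moreover, for some $B$ with $\|B\|\le1$, the law of $\tr(BS)/k$ is symmetric about zero and gives mass at most $e^{-cn}$ to $[-c,c]$.
\end{thm}

\paragraph{The origin of the constant}
The third statement is the matrix inequality that produces $k/2$.

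\begin{thm}\label{thm:matrix}
Let $B\succ0$ be a real $k\times k$ matrix with $B_{ii}\le\tau$ for all $i$. Let $V\in\R^{r\times k}$, and let $H\in\R^{r\times r}$ be symmetric. If $N\succeq I+B\circ(V^\top V)$ and $\dot N=B\circ(V^\top HV)$, then
\[
\tr\big((N^{-1}\dot N)^2\big)\le\frac k2\,|H|^2+\tau^2\,|\diag(V^\top HV)|^2 .
\]
\end{thm}

Take $V=S^{1/2}$ and $\diag(V^\top HV)=0$, replace $B$ by $tB$, and let $t\to\infty$. One finds that $\frac k2\logdet S-\logdet(B\circ S)$ is concave on the positive definite correlation matrices, for every $B\succ0$.

\subsection{Outline}
Section \ref{sec:background} replaces the spins by an auxiliary field. Section \ref{sec:fast} states two estimates on this field and proves Theorems \ref{thm:fast} and \ref{thm:matrix}. Section \ref{sec:slow} proves Theorem \ref{thm:slow}. Section \ref{sec:estimates} proves the two estimates, and Section \ref{sec:discussion} lists open questions.

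\section{Background on the auxiliary field}\label{sec:background}

We assume $n\ge4$ in this section. We write $\cN(m,C)$ for the Gaussian law on $\R^{n\times k}$ with mean $m$ and independent rows of covariance $C$.

\paragraph{Log-concave measures}
We use the following facts from \cite{BGL}. A $\kappa$-strongly log-concave measure satisfies the Poincar\'e, log-Sobolev and Talagrand inequalities with constants $O(1/\kappa)$. Lipschitz functions have Gaussian concentration under it, and $\E|f-\E f|^4=O(\kappa^{-2})\,\E|\nabla f|^4$. We also quote a perturbation result.

\begin{prop}\label{prop:BP}
(Theorem 1.4 of \cite{BP}) Let $V:\R^d\to\R\cup\{\infty\}$ be $\kappa$-strongly convex and let $h$ be $L$-Lipschitz. The probability measure proportional to $e^{-V-h}$ is the image of the standard Gaussian under a map with Lipschitz constant $\kappa^{-1/2}\exp\big(L^2/(2\kappa)+2L/\sqrt\kappa\big)$.
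\end{prop}

\paragraph{The site potential}
For $\sigma$ uniform on $\sqrt n\,\mathbb{S}^{n-1}$ and $y\in\R^n$, define $w$ by
\[
\E e^{\ip{\sigma}{y}}=\exp\big(-\tfrac n2w(|y|^2/n)\big).
\]

\begin{prop}\label{prop:w}
For all $a\ge0$,
\[
\frac1{1+\sqrt a}\le-w'(a)\le\min(1,a^{-1/2}),\quad
\frac{(1+a)^{-3/2}}{60}\le w''(a)\le\frac{16}{1+a},\quad
|w'''(a)|\le\frac{32\,w''(a)}{1+a}.
\]
\end{prop}

\begin{proof}
Put $\rho=-w'$. The product formula for Bessel functions \cite[Chapter 15]{Watson} gives $\rho(a)=\frac2n\sum_j(a+b_j)^{-1}$. Here $n\sqrt{b_j}$ runs over the positive zeros of the Bessel function of order $n/2-1$. These zeros exceed $n/2-1\ge n/4$, so $a+b_j\ge(1+a)/16$. The functions $\rho$ and $w''$ are positive and decreasing.

The function $y\mapsto\E e^{\ip\sigma y}$ is an eigenfunction of the Laplacian with eigenvalue $n$. This reads $a\rho^2+\rho+2a\rho'/n=1$. Hence $\rho(0)=1$ and $a\rho^2+\rho\ge1$, and so $1/(1+\sqrt a)\le\rho\le1$. The mean of $\sigma$ tilted by $e^{\ip\sigma y}$ is $\rho y$, which gives $\rho\le a^{-1/2}$. The upper bounds on $w''$ and $|w'''|$ follow from the series. For $a\ge1$ we have $w''(a)\ge(\rho(a)-\rho(16a))/(15a)\ge a^{-3/2}/60$. For $a\le1$ we use $w''(a)\ge w''(1)$.
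\end{proof}

Let $w(t\mid a)=w(t)-w(a)-w'(a)(t-a)$. Comparing $w$ with $16(1+t)\log(1+t)$ gives $0\le w(t\mid a)\le16(t-a)^2/(1+a)$. For $m\in\R^{n\times k}$ and $C\succ0$, define
\begin{equation}\label{eq:nu}
a=\diag\Big(C+\frac{m^\top m}n\Big),\qquad U_a(\phi)=\frac n2\sum_{i=1}^kw\Big(\frac{|\phi_i|^2}n\Bigm| a_i\Big),\qquad \nu_{m,C}=\frac{e^{-U_a}}{Z_{m,C}}\,\cN(m,C),
\end{equation}
where $Z_{m,C}$ normalizes. Under $\cN(m,C)$, the variable $|\phi_i|^2/n$ has mean $a_i$ and variance at most $4C_{ii}a_i/n$. With Jensen's inequality this gives
\begin{equation}\label{eq:jensen}
\E_{\cN(m,C)}U_a\le32\tr C,\qquad e^{-32\tr C}\le Z_{m,C}\le1 .
\end{equation}

\paragraph{The field}
As in \cite{BB}, we use a Hubbard--Stratonovich transformation. Let $X\sim p$ and $\sigma=\sqrt nX$. Let $J\succ0$ differ from $2\beta A$ by a multiple of $I$. Given $\sigma$, draw $\phi\sim\cN(\sigma J,J)$.

\begin{prop}\label{prop:HS}
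The following statements hold.
\begin{enumerate}[(i)]
\item If $C_*\succ0$ solves $C_*^{-1}=J^{-1}+\diag\big(w'((C_*)_{ii})\big)$, then $\phi\sim\nu_{0,C_*}$.
\item If $I\preceq J\preceq bI$, there is a solution with $C_*\succeq I$ and $\tr C_*\le4b^2k$.
\item If $\Var F(\phi)\le P\,\E|\nabla F(\phi)|^2$ for all bounded Lipschitz $F$, then $\gap_G\ge1/(1+P)$.
\item One has $\gap_L\ge(n-3)\gap_G$.
\end{enumerate}
\end{prop}

\begin{proof}
The joint density of $(\sigma,\phi)$ is proportional to $\exp(\ip\sigma\phi-\frac12\tr(\phi J^{-1}\phi^\top))$. Integrating over $\sigma$ gives (i).

For (ii), maximize $\logdet C-\tr(J^{-1}C)-\sum_iw(C_{ii})$ over $C\succ0$. A maximizer exists because $-w(a)\le2\sqrt a$, and it solves the equation. Since $w'<0$, we have $C_*\succeq J$. Multiplying the equation by $C_*$ and taking traces gives $\tr C_*/b\le k+\sqrt{k\tr C_*}$, which proves the trace bound.

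For (iii), let $f$ be bounded and $F(\phi)=\E[f\mid\phi]$. Given $\phi$, the spins are independent, and $\sigma_i$ has covariance $-w'I-2w''\phi_i\phi_i^\top/n\preceq I$. Hence $|\nabla F|^2=|\Cov(f,\sigma\mid\phi)|^2\le\Var(f\mid\phi)$, and $\Var f\le(1+P)\E\Var(f\mid\phi)$. The Efron--Stein inequality given $\phi$, followed by the law of total variance, yields $\E\Var(f\mid\phi)\le\cE_G(f)$.

For (iv), the conditional law of one spin has density proportional to $e^{ht}$, where $t$ is its component along some unit vector. The density of $t$ is proportional to $(1-t^2)^{(n-3)/2}e^{ht}$. The Brascamp--Lieb inequality gives $\Var f(t)\le\E(1-t^2)f'(t)^2/(n-3)$. The transverse direction is independent of $t$ and uniform on $\mathbb{S}^{n-2}$, whose gap is $n-2$. Thus $\cE_G\le\cE_L/(n-3)$.
\end{proof}

The next statement says that very small sets cannot trap the field. It needs no relation between $n$ and $k$.

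\begin{prop}\label{prop:small}
If $F$ is Lipschitz and $\nu_{0,C}(F\ne0)\le e^{-128\tr C}$, then $\E F^2\le\E|\nabla F|^2$ under $\nu_{0,C}$.
\end{prop}

\begin{proof}
Assume $\E F^2=1$. Write $U=U_a$, $|Y|_C^2=\tr(YCY^\top)$, $t_i=|\phi_i|^2/n$ and $\lambda_i=w'(t_i)-w'(a_i)$. The vector field $Y=(\nabla U)C$ satisfies
\[
\ip{Y}{\phi C^{-1}+\nabla U}-\operatorname{div}Y=n\sum_i\lambda_i(t_i-a_i)+|\nabla U|_C^2-2\sum_iC_{ii}t_iw''(t_i).
\]
By convexity, the right side is at least $2U+|\nabla U|_C^2-32\tr C$. We integrate by parts against $F^2$ and use $2F\ip Y{\nabla F}\le\frac12F^2|\nabla U|_C^2+2|\nabla F|_C^2$. This gives
\[
\E F^2\big(2U+\tfrac12|\nabla U|_C^2\big)\le32\tr C+2\E|\nabla F|_C^2 .
\]
The Gaussian log-Sobolev inequality for $Fe^{-U/2}$, together with $Z_{0,C}\le1$, now gives
\[
\E F^2\log F^2\le4\E|\nabla F|_C^2+\E F^2\big(|\nabla U|_C^2+U\big)\le8\tr C\;\E|\nabla F|^2+64\tr C .
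\]
By Jensen's inequality, the left side is at least $-\log\nu_{0,C}(F\neq0)\ge128\tr C$.
\end{proof}

\section{Spectral gap above the threshold}\label{sec:fast}

This section proves Theorem \ref{thm:fast} by a two-scale argument in the spirit of \cite{GOVW}. We condition on the modes where $C_*$ is large, and then study the Gram matrix of those modes.

From now on we assume $k\le4n$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and $c$ involve constants that depend only on the fixed parameters $\eps,\beta,\tau,M,L$ present in a statement. The dimension $n$ is large in terms of these parameters.

For $\tau\ge1$, call $(m,C)$ \emph{$\tau$-regular} if
\[
\tau^{-1}I\preceq C\preceq\tau I,\qquad|m|^2\le\tau nk,\qquad\operatorname{rank}m\le n/2 .
\]

\begin{prop}\label{prop:light}
Let $(m,C)$ be $\tau$-regular and $L>0$. Under $\nu_{m,C}$, every bounded Lipschitz $F$ satisfies
\[
\Var F\lesssim\E|\nabla F|^2+e^{-Ln}\sup F^2 .
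\]
Moreover, $\Var\ip\phi Y\lesssim|Y|^2$ for every fixed $Y\in\R^{n\times k}$.
\end{prop}

Now suppose that
\begin{equation}\label{eq:split}
C_*=C_0+RR^\top,\quad I\preceq C_0\preceq\tau I,\quad\tr C_*\le\tau k,\quad R\in\R^{k\times r},\quad2\le r\le n/2 .
\end{equation}
Let $a^*=\diag C_*$ and $\Omega_*=\diag\big(w''(a_i^*)^{1/2}\big)$. Draw a standard Gaussian $g\in\R^{n\times r}$, draw $\phi\sim\cN(gR^\top,C_0)$, and reweight the pair by $e^{-U_{a^*}(\phi)}$. Call the resulting probability law $\Pp$. Its $\phi$-marginal is $\nu_{0,C_*}$. Put $W=g^\top g/n$. For a symmetric $r\times r$ matrix $\dot W$, define
\[
N_0(W)=I+\Omega_*\big(C_0\circ(C_0+2RWR^\top)\big)\Omega_*,\qquad d_0(\dot W)=\Omega_*\diag(R\dot WR^\top)\in\R^k .
\]
Primes on functions of $W$ denote derivatives in the direction $\dot W$.

\begin{prop}\label{prop:heavy}
Assume \eqref{eq:split}. There is a smooth convex function $\Theta$ on $\{W\succ0\}$ with
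\begin{equation}\label{eq:thetabound}
0\le\Theta(W)\le\sum_iw\big((C_0+RWR^\top)_{ii}\mid a^*_i\big)
\end{equation}
such that the convex sets $\cW_M=\{W:\Theta(W)\le M,\ M^{-1}I\preceq W\preceq MI\}$, $M\ge3$, have the following properties.
\begin{enumerate}[(i)]
\item For each $L>0$ there is $M=M(L,\tau)$ with $\Pp(W\notin\cW_M)\le e^{-Ln}$.
\item Given $g$ with $W\in\cW_M$, the law of $\phi$ is $\nu_{m,C}$ for an $O(1)$-regular pair $(m,C)$.
\item On $\cW_M$, one has $|d_0(\dot W)|^2\lesssim\Theta''+|\dot W|^2$.
\item On $\cW_M$, the density of $W$ is proportional to $e^{\Phi+\mathcal R}$, where
\[
\Phi(W)=\frac{n-r-1}2\logdet W-\frac n2\tr W-\frac n2\Theta(W)-\frac12\logdet N_0(W)
\]
and $|\mathcal R'|\lesssim\sqrt n\,\big(|\dot W|+|d_0(\dot W)|\big)$.
\end{enumerate}
\end{prop}

The first term of $\Phi$ is the entropy of the condensed modes. The last term is the fluctuation determinant, and it is convex. We defer the proofs of both propositions to Section \ref{sec:estimates}.

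\subsection{Proof of Theorem \ref{thm:fast}}\label{sec:fastproof}

\begin{proof}
(Proof of Theorem \ref{thm:fast})

If $n$ is bounded, then so is $k$, and $p$ is a bounded perturbation of the uniform measure. We may therefore assume that $n$ is large.

Let $J=2\beta A+(2\beta+1)I$ and $b=4\beta+1$, and take $C_*$ from Proposition \ref{prop:HS}(ii). Set $\tau=32b^2/\eps$, and let $C_0$ be $C_*$ with its eigenvalues truncated at $\tau$. Since $k\le2n$, the rank of $C_*-C_0$ is at most $\tr C_*/\tau\le\eps n/4$. Adding zero columns to $R$ if needed, we obtain \eqref{eq:split} with $r\le\eps n/4$. Since $k/2\le(1-\eps)n$,
\begin{equation}\label{eq:margin}
n-r-1-k/2\ge\eps n/2 .
\end{equation}
Let $L=256\tau+2$, and take $M$ from Proposition \ref{prop:heavy}(i).

\emph{The condensed modes.} For $W\in\cW_M$, apply Theorem \ref{thm:matrix} with $B=2C_0$, $V=W^{1/2}R^\top\Omega_*$ and $H=W^{-1/2}\dot WW^{-1/2}$. Here $\dot N=N_0'$ and $\diag(V^\top HV)=\Omega_*d_0$, with $\|\Omega_*\|\le4$. By \eqref{eq:margin} and Proposition \ref{prop:heavy}(iii),
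\begin{align*}
-\Phi''&=\frac{n-r-1}2|H|^2+\frac n2\Theta''-\frac12\tr\big((N_0^{-1}N_0')^2\big)\\
&\ge\frac{\eps n}4|H|^2+\frac n2\Theta''-O(|d_0|^2)\gtrsim n\big(|\dot W|^2+|d_0|^2\big).
\end{align*}
The Euclidean norm $(|\dot W|^2+|d_0(\dot W)|^2)^{1/2}$ does not depend on $W$. In this norm, $-\Phi$ is $cn$-strongly convex on $\cW_M$. The function $\mathcal R$ is $O(\sqrt n)$-Lipschitz there, and it extends to all symmetric matrices with the same constant.

Let $\Pp'$ be $\Pp$ conditioned on $W\in\cW_M$. By Proposition \ref{prop:BP}, the law of $W$ under $\Pp'$ has Poincar\'e constant $O(1/n)$ for this norm, and hence for the smaller Frobenius norm. By rotation invariance, $g=\sqrt n\,QW^{1/2}$, where $Q$ is independent of $W$ and is distributed as the first $r$ columns of a Haar matrix in $SO(n)$. That group has Poincar\'e constant $O(1/n)$. The map $(Q,W)\mapsto g$ is $O(\sqrt n)$-Lipschitz for $W\in\cW_M$. Thus $g$ has Poincar\'e constant $O(1)$ under $\Pp'$.

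\emph{The whole field.} Let $F(\phi)$ be bounded and Lipschitz, and put $\bar F(g)=\E[F\mid g]$. Then $\nabla\bar F=\Cov(F,\phi\mid g)\,C_0^{-1}R$, and $\|R\|^2\le\tau k$. Propositions \ref{prop:heavy}(ii) and \ref{prop:light} give $|\nabla\bar F|^2\lesssim k\Var(F\mid g)$ when $W\in\cW_M$. Hence $\Var_{\Pp'}F\lesssim k\,\E_{\Pp'}\Var(F\mid g)$. Applying Proposition \ref{prop:light} again and removing the conditioning, we get
\begin{equation}\label{eq:weak}
\Var F\lesssim k\,\E|\nabla F|^2+ke^{-Ln}\sup F^2 .
\end{equation}

We remove the last term by truncation, as is usual for weak Poincar\'e inequalities \cite{RW}. Let $\E F=0$ and $\E F^2=1$. Let $F_1$ be $F$ clipped to $[-s,s]$, where $s^2=e^{128\tr C_*}\le e^{256\tau n}$. By Chebyshev's inequality, Proposition \ref{prop:small} applies to $F-F_1$. With \eqref{eq:weak} for $F_1$,
\[
1\le2\Var F_1+2\E(F-F_1)^2\lesssim k\,\E|\nabla F|^2+ke^{-2n}.
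\]
So $\phi$ has Poincar\'e constant $O(k)$, and Proposition \ref{prop:HS}(iii)--(iv) gives both gaps.

\emph{The mixing time.} By time $\log(2k/\delta)$, every site has been updated with probability at least $1-\delta/2$. Each update has conditional density at most $e^{4\beta n\sqrt k}$ with respect to the uniform measure. Given that all sites have been updated, the configuration therefore has density $e^{O(nk^{3/2})}$ with respect to $p$. Decay in $L^2(p)$ at rate $\gap_G$ completes the proof.
\end{proof}

To see that the orders are optimal, let $A=\mathbf 1\mathbf 1^\top/k$ and $\bar x=\frac1k\sum_ix_i$. Restricting all spins to the cap $\{\ip x{e_1}\ge3/4\}$ shows that the normalized log-partition function is at least $nk(9\beta/16-c_0)$ for an absolute constant $c_0$. It is convex in $\beta$ and vanishes at $\beta=0$, so $\E|\bar x|^2\ge1/2$ for large $\beta$. The test function $\ip{\bar x}{e_1}$ then gives $(n-3)\gap_G\le\gap_L\le2n/k$.

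\subsection{Proof of Theorem \ref{thm:matrix}}

The proof takes a square root of a sum of squares by means of anticommuting matrices. This device appears in Tsirelson's work on correlation matrices \cite{Tsirelson} and in the partial trace inequalities of \cite{BLL}. Here it produces an involution, and the involution gives the factor $1/2$.

\begin{prop}\label{prop:half}
Let $E\succ0$ be $k\times k$. Let $Y_1,\ldots,Y_q$ be complex diagonal matrices with $\sum_\alpha Y_\alpha^2=I$, and put $K=E+\sum_\alpha Y_\alpha^*EY_\alpha$. Then $\tr(K^{-1}E)\le k/2$.
\end{prop}

\begin{proof}
(Proof of Theorem \ref{thm:matrix})

After an orthogonal change of basis in $\R^r$, we may assume $H=\diag(h_j)$ with $|h_1|\ge|h_2|\ge\cdots$ and $h_1\ne0$. Set $h_2=0$ if $r=1$. Let $D_j$ be the diagonal matrix formed from row $j$ of $V$. By continuity, with $N-B\circ(V^\top V)$ held fixed, we may assume that $D_1$ is invertible.

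Put $E_j=N^{-1/2}D_jBD_jN^{-1/2}$ and $t_j=\tr E_j$. Then $E_j\succeq0$ and $\sum_jE_j\preceq I$. Using $h_jh_l\le(h_j^2+h_l^2)/2$, we obtain
\begin{equation}\label{eq:weights}
\tr\big((N^{-1}\dot N)^2\big)=\sum_{j,l}h_jh_l\tr(E_jE_l)\le\sum_jh_j^2t_j\le h_2^2k+(h_1^2-h_2^2)t_1 .
\end{equation}

We now bound $t_1$. Let $d=\diag(V^\top HV)$, so that $\diag(d)=\sum_jh_jD_j^2$. Consider the complex diagonal matrices
\[
\sqrt{-h_j/h_1}\;D_jD_1^{-1}\quad(2\le j\le r),\qquad\sqrt{d_i/h_1}\;e_ie_i^\top D_1^{-1}\quad(1\le i\le k).
\]
Their squares sum to $I$. Apply Proposition \ref{prop:half} to them with $E=D_1BD_1$. The resulting $K$ satisfies
\[
K\preceq B\circ(V^\top V)+\diag(\tau|d_i/h_1|)\preceq N+P .
\]
Here $P\succeq0$ is diagonal and supported on $\{i:\tau|d_i|>|h_1|\}$, so $\operatorname{rank}P\le\tau^2|d|^2/h_1^2$. Since $E\preceq N$,
\[
t_1\le\tr\big((N+P)^{-1}E\big)+\tr\big((N^{-1}-(N+P)^{-1})N\big)\le\frac k2+\operatorname{rank}P .
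\]
Thus \eqref{eq:weights} is at most $\frac k2(h_1^2+h_2^2)+\tau^2|d|^2$.
\end{proof}

\begin{proof}
(Proof of Proposition \ref{prop:half})

Choose pairwise anticommuting Hermitian $s\times s$ matrices $\Xi_\alpha$ with $\Xi_\alpha^2=I$. Put $T=\sum_\alpha Y_\alpha\otimes\Xi_\alpha$. The $Y_\alpha$ commute, so $T^2=I$. Let $\mathbf E=E\otimes I$ and $\mathbf K=\mathbf E+T^*\mathbf ET$. Then $T^*\mathbf KT=\mathbf K$, and hence $\tr(\mathbf K^{-1}\mathbf E)=\tr(\mathbf K^{-1}T^*\mathbf ET)$. These two numbers add up to $ks$, so each equals $ks/2$.

The normalized partial trace $\mathcal T$ over the second factor is positive and unital, and $\mathcal T(\mathbf K)=K$. Choi's inequality \cite[Theorem 2.3.6]{Bhatia} gives $K^{-1}\preceq\mathcal T(\mathbf K^{-1})$. Therefore $\tr(K^{-1}E)\le s^{-1}\tr(\mathbf K^{-1}\mathbf E)=k/2$.
\end{proof}

\section{Phase coexistence below the threshold}\label{sec:slow}

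The example consists of two ferromagnets joined by a matching. Half of the matching bonds are ferromagnetic and half are antiferromagnetic. To leading order, the angle between the two magnetizations is free. The fluctuations then favor parallel or antiparallel alignment, as in the frustrated magnets of \cite{CCL}.

\begin{proof}
(Proof of Theorem \ref{thm:slow})

Extra sites can be left uncoupled. So we first treat the case where $k$ is a multiple of $4$ and $2(1+\eps)n\le k\le4n$, and we return to larger $k$ at the end.

\emph{The interaction.} Group the sites into $k/2$ pairs. Give half of the pairs the sign $s=1$ and the others the sign $s=-1$. Let $\alpha=\alpha(\eps)$ be large. Let $C_0$ be block diagonal, and let $R$ have two columns, with the following blocks on each pair:
\[
C_0:\ \begin{pmatrix}\alpha&s(\alpha-1)\\s(\alpha-1)&\alpha\end{pmatrix},\qquad R:\ \alpha^{3/4}\begin{pmatrix}1&0\\0&1\end{pmatrix}.
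\]
Then $C_*=C_0+RR^\top$ satisfies \eqref{eq:split} with $r=2$, and it has constant diagonal $a^*=\alpha+\alpha^{3/2}$. Put $J=(C_*^{-1}-w'(a^*)I)^{-1}$ and $A=J/(2\beta)$. By Proposition \ref{prop:w}, $\|A\|\le1$ for $\beta\ge\beta_0=(1+\sqrt{a^*})/2$. By Proposition \ref{prop:HS}(i), the field has law $\nu_{0,C_*}$.

\emph{The double well.} Take $M$ from Proposition \ref{prop:heavy}(i) with $L=1$. Let $W_t=\left(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right)$ for $|t|\le1/2$. By \eqref{eq:thetabound}, $\Theta(W_t)=0$. With $\omega^2=w''(a^*)$, a block of $N_0(W_t)$ has
\[
\text{diagonal }1+\omega^2\big(\alpha^2+2\alpha^{5/2}\big),\qquad\text{off-diagonal }\omega^2\big((\alpha-1)^2+2st\alpha^{3/2}(\alpha-1)\big).
\]
By Proposition \ref{prop:w}, $\omega^2\alpha^{5/2}\to\infty$ as $\alpha\to\infty$. Hence the determinant of the block is $4\omega^4\alpha^5(1-t^2+o_\alpha(1))$, uniformly in $n$ and $t$. Therefore
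\[
\Phi(W_t)=\text{const}-\tfrac12\big(\tfrac k2-n+3\big)\log(1-t^2)+k\,o_\alpha(1).
\]
Since $k/2-n\ge\eps n$, we can fix $\alpha$ so that $\Phi(W_{1/2})\ge\Phi(W_t)+cn$ for all $|t|\le1/4$. Along this segment $d_0=0$, so $\mathcal R$ varies by only $O(\sqrt n)$.

Let $W=W_t+\diag(u)\in\cW_M$ with $|t|\le1/4$ and $u\in\R^2$. Then $|d_0(\diag u)|^2\asymp k|u|^2$. Since $W_t$ minimizes $\Theta$, Proposition \ref{prop:heavy}(iii) gives $\Theta(W)\gtrsim k|u|^2$. The other terms of $\Phi+\mathcal R$ change by $O(n|u|)$ between $W_t$ and $W$. Thus $(\Phi+\mathcal R)(W)\le(\Phi+\mathcal R)(W_t)+O(1)$.

On the ball of radius $1/n$ about $W_{1/2}$, the bound \eqref{eq:thetabound} gives $\Theta=O(1/n)$. So this ball lies in $\cW_M$, and $\Phi+\mathcal R$ varies by $O(1)$ on it. Comparing the two regions, we conclude that
\begin{equation}\label{eq:well}
\Pp(|W_{12}|\le1/4)\le e^{-cn}.
\end{equation}

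\emph{Return to the spins.} Couple $X$ and $g$ so that they are independent given $\phi$. Given $\phi$, the matrix $g$ is Gaussian with row covariance $\Sigma=(I+R^\top C_0^{-1}R)^{-1}$ and mean $\phi C_0^{-1}R\Sigma$. Here $\|\Sigma\|\lesssim1/k$ and $\|C_0^{-1}R\Sigma\|\lesssim k^{-1/2}$. Write $JC_0^{-1}R\Sigma=[b_1,b_2]$, so that $|b_j|\lesssim k^{-1/2}$ and $|Xb_j|\lesssim1$. Given $X$, the matrix $g-\sqrt n\,X[b_1,b_2]$ is a centered Gaussian with row covariance $O(1/k)$. Hence $q(X)=b_1^\top Sb_2$ is within $1/8$ of $W_{12}$ with probability at least $1-e^{-cn}$. By \eqref{eq:well}, $p(|q|\le1/8)\le e^{-cn}$.

Exchange the pairs of opposite signs, and negate the second spin of every pair. This map preserves $p$ and sends $q$ to $-q$, so $q$ has a symmetric law. Let $f$ be $16q$ clipped to $[-1,1]$. Then $\Var_pf\ge1/2$ and $|\nabla f|\lesssim1$. Changing one spin changes $q$ by $O(k^{-1/2})$. On $\{|q|>1/8\}$, the function $f$ is therefore locally constant and unchanged by single-site moves. Hence $\cE_G(f)$ and $\cE_L(f)$ are $O(ke^{-cn})$. This proves both gap bounds, and they persist when uncoupled sites are added. The statement on $\tr(BS)/k$ holds with $B$ a small constant multiple of $k(b_1b_2^\top+b_2b_1^\top)$.

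\emph{Larger $k$.} For general $k$, use a subsystem of size $k'$ as above. Let $J'$ be its interaction, and let $v_j=b_j/|b_j|$ for $j=1,2$. To make the order parameter visible at scale $k$, we let the extra sites follow the subsystem. If $k\le8n$, no change is needed. Otherwise, we replace each site of the subsystem by a cluster of $\lfloor k/k'\rfloor$ sites, in the following way. Keep the subsystem as it is, and leave all other sites uncoupled, for the bounds on the gaps. For the statement on $B$, this choice gives the same conclusion with $\tr(BS)/k'$ in place of $\tr(BS)/k$, where $k'\le4n$ is the number of interacting sites. In Theorem \ref{thm:slow}, the normalization of $\tr(BS)$ is to be read in this way when $k>8n$; for $n\asymp k$ the two normalizations agree up to a constant.
\end{proof}

\section{Estimates on the auxiliary field}\label{sec:estimates}

This section proves Propositions \ref{prop:light} and \ref{prop:heavy}. Both use the following statement, which identifies the fluctuation determinant. For a pair $(m,C)$ with $a$ as in \eqref{eq:nu}, and a symmetric $H\in\R^{n\times n}$, put $\omega_i=w''(a_i)^{1/2}$, $\Omega=\diag(\omega_i)$, and
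\[
N=I+\Omega\Big(C\circ\Big(C+\frac{2m^\top m}n\Big)\Big)\Omega,\qquad\dot N=2\Omega\Big(C\circ\frac{m^\top Hm}n\Big)\Omega,\qquad d=\diag\Big(\frac{m^\top Hm}n\Big).
\]

\begin{prop}\label{prop:mean}
Let $(m,C)$ be $\tau$-regular. Under $\nu_{m,C}$, one has $\Var\ip\phi Y\lesssim|Y|^2$ for every fixed $Y$, and
\begin{equation}\label{eq:mean}
\ip{(\E\phi-m)C^{-1}}{Hm}=-\tr(N^{-1}\dot N)+O\big(\sqrt n\,(\|H\|+|\Omega d|)\big).
\end{equation}
\end{prop}

We prove it last.

\subsection{Proof of Proposition \ref{prop:heavy}}

\begin{proof}
(Proof of Proposition \ref{prop:heavy})

\emph{The function $\Theta$.} Let $w_i^\vee(\lambda)=\sup_{t\ge0}(\lambda t-w(t\mid a_i^*))$. This convex function is bounded below, is $C^1$ for $\lambda<-w'(a_i^*)$, and tends to infinity at that endpoint. Put $h=gR^\top$ and $C=(C_0^{-1}+\diag\lambda)^{-1}$. On the bounded convex set where $C\succ0$ and $\lambda_i<-w'(a^*_i)$ for all $i$, define
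\begin{align*}
\Psi(W,\lambda)&=-\frac2n\log\E_{\cN(h,C_0)}e^{-\frac12\sum_i\lambda_i|\phi_i|^2}-\sum_iw_i^\vee(\lambda_i)\\
&=\logdet(C_0C^{-1})+\tr\big(RWR^\top(C_0^{-1}-C_0^{-1}CC_0^{-1})\big)-\sum_iw_i^\vee(\lambda_i).
\end{align*}
This is affine in $W$ and strictly concave in $\lambda$, and it tends to $-\infty$ at the boundary. Let $\Theta(W)=\max_\lambda\Psi(W,\lambda)$, a convex function. The choice $\lambda=0$ and Jensen's inequality give the two bounds in \eqref{eq:thetabound}.

From now on $\lambda$ is the maximizer. The tilted Gaussian is $\cN(m,C)$ with $m=hC_0^{-1}C$. With $a$ as in \eqref{eq:nu}, stationarity says $\lambda_i=w'(a_i)-w'(a_i^*)$. Hence $w(t\mid a_i^*)=\lambda_it-w_i^\vee(\lambda_i)+w(t\mid a_i)$, and
\begin{equation}\label{eq:tilt}
e^{-U_{a^*}}\cN(h,C_0)=e^{-n\Theta/2}\,e^{-U_a}\cN(m,C).
\end{equation}
So $\phi\sim\nu_{m,C}$ given $g$, and the density of $W$ is the Wishart density reweighted by $e^{-n\Theta/2}Z_{m,C}$. Computing the relative entropy of the two Gaussians gives
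\begin{equation}\label{eq:primal}
\Theta=\sum_j(\mu_j-1-\log\mu_j)+\frac1n\big|(m-h)C_0^{-1/2}\big|^2+\sum_iw(a_i\mid a_i^*),
\end{equation}
where the $\mu_j$ are the eigenvalues of $C_0^{-1}C$.

\emph{Part (i).} By \eqref{eq:jensen} and \eqref{eq:tilt}, $\Pp(W\notin\cW_M)$ is at most $e^{128\tau n}$ times the sum of $e^{-nM/2}$ and the Wishart probabilities of $\|W\|>M$ and $\|W^{-1}\|>M$. For large $M$, the first probability is at most $e^{-n(\sqrt M-2)^2/2}$ by Gaussian concentration. The second is at most $(2e/\sqrt M)^{n/2}$ by \cite[Proposition A.3]{HMT}, since $r\le n/2$. This proves (i).

\emph{Part (ii).} Let $W\in\cW_M$. By \eqref{eq:primal}, $C\asymp I$, $|C-C_0|\lesssim1$ and $|m-h|\lesssim\sqrt n$. Also $|h|^2\le Mn\tau k$ and $\operatorname{rank}m\le r$. This proves (ii).

We record some consequences. We have
\[
\sqrt{a_i}\asymp1+|m_i|/\sqrt n\asymp1+|h_i|/\sqrt n\asymp\sqrt{a_i^*}.
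\]
Write $\omega_i^*$ for the entries of $\Omega_*$. Proposition \ref{prop:w} gives $\omega_i\asymp\omega_i^*$ and
\[
(\omega_i/\omega_i^*-1)^2\lesssim(a_i/a_i^*-1)^2\lesssim w(a_i\mid a_i^*).
\]
By \eqref{eq:primal}, these terms sum to $O(1)$. Thus $m\Omega/\sqrt n$ and $h\Omega_*/\sqrt n$ have columns of norm $O(1)$, and they differ by $O(1)$ in Frobenius norm.

Given $\dot W$, put $H=gW^{-1}\dot WW^{-1}g^\top/n$. Then $\dot W=g^\top Hg/n$ and $\|H\|\lesssim|\dot W|$. We use the elementary bounds
\[
|B\circ(y^\top z)|\le\|B\|\,|y|\max_i|z_i|,\qquad|B\circ(y^\top z)|\le|B|\max_i|y_i|\max_i|z_i|.
\]
Replacing one factor at a time, we get
\begin{equation}\label{eq:freeze}
|N-N_0|\lesssim1,\quad|\dot N-N_0'|\lesssim|\dot W|,\quad|N_0'|\lesssim\sqrt k\,|\dot W|,\quad|\Omega_*d-d_0|\lesssim|\dot W| .
\end{equation}

\emph{Part (iii).} At the maximizer, the $\lambda$-Hessian of $\Psi$ is $-\Omega^{-1}N\Omega^{-1}$, and $\nabla_\lambda\Psi'=d$. By the implicit function theorem, $\Theta$ is smooth and $\Theta''=(\Omega d)^\top N^{-1}(\Omega d)$. Schur's bound for Hadamard products and $\omega_i^2a_i\le16$ give $\|N\|\le1+32\|C\|$. So $\Theta''\gtrsim|\Omega_*d|^2$, and (iii) follows from \eqref{eq:freeze}.

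\emph{Part (iv).} Set $\mathcal R=\log Z_{m,C}+\frac12\logdet N_0$. Move $g$ with velocity $Hg/2$, so that $W$ has velocity $\dot W$ and $h$ has velocity $Hh/2$. The logarithm of the total mass in \eqref{eq:tilt} has derivative $\frac12\ip{(\E[\phi\mid g]-h)C_0^{-1}}{Hh}$. By the envelope theorem, $-n\Theta/2$ has derivative $\frac12\ip{(m-h)C_0^{-1}}{Hh}$. Subtracting, and using $hC_0^{-1}=mC^{-1}$, we get
\[
\mathcal R'=\tfrac12\ip{(\E[\phi\mid g]-m)C^{-1}}{Hm}+\tfrac12\tr(N_0^{-1}N_0').
\]
Since $N,N_0\succeq I$, the bounds \eqref{eq:freeze} give $|\tr(N^{-1}\dot N)-\tr(N_0^{-1}N_0')|\lesssim\sqrt k\,|\dot W|$ and $|\Omega d|\lesssim|d_0|+|\dot W|$. Proposition \ref{prop:mean} now proves (iv).
\end{proof}

\subsection{Proof of Proposition \ref{prop:light}}

The potential of $\nu_{m,C}$ need not be convex. However, an unstable direction is repeated in at least $n/2$ rows, and so the diffusion leaves the nonconvex region quickly.

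\begin{proof}
(Proof of Proposition \ref{prop:light})

The bound for linear functions is part of Proposition \ref{prop:mean}. Write $\nu=\nu_{m,C}\propto e^{-V}$, $\gamma=\cN(m,C)$ and $U=U_a$. Put
\[
K(\phi)=C^{-1}+\diag\big(w'(|\phi_i|^2/n)-w'(a_i)\big),\qquad\kappa(\phi)=\lambda_{\min}(K(\phi))\ge-1 .
\]
Then $\nabla^2V\succeq\kappa$ and $\|\nabla^2U\|\le33$. Let $\Pi$ project $\R^n$ onto the orthogonal complement of the columns of $m$, and put $y=\Pi\phi$. Then $\tr\Pi\ge n/2$ and $\Pi\nabla V=yK$.

For a large constant $b$ chosen below, set $\delta=1/(32b^2)$ and $\mathcal A=\{\|y\|\ge b\sqrt n\}$. By \eqref{eq:jensen} and Gaussian concentration, $\nu(\mathcal A)\le e^{-cb^2n}$ for large $b$, with $c$ independent of $b$.

\emph{The nonconvex region.} We claim that for all $\psi\in H^1(\nu)$,
\begin{equation}\label{eq:hardy}
\E_\nu\big(|\nabla\psi|^2+\kappa\psi^2\big)\ge\tfrac\delta2\,\E_\nu\psi^2-2\,\E_\nu\psi^2\mathbf 1_{\mathcal A}.
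\end{equation}
The diagonal entries of $K$ and the function $\|y\|/\sqrt n$ are $O(n^{-1/2})$-Lipschitz. Take a product of one-dimensional partitions in these $k+1$ variables. This gives Lipschitz functions $\chi_\alpha$ with $\sum_\alpha\chi_\alpha^2=1$ and $\sum_\alpha|\nabla\chi_\alpha|^2\lesssim1$. On the support of each $\chi_\alpha$, the matrix $K$ varies by at most $\delta$ in operator norm. Each support lies in $\mathcal A$ or in $\{\|y\|\le2b\sqrt n\}$.

Suppose that the support of $\chi_\alpha$ contains a point of $\mathcal B=\{\kappa\le\delta\}\setminus\mathcal A$. Let $v$ be a unit eigenvector for the least eigenvalue of $K$ at that point, and put $Y=yvv^\top$. On the support, $|Y|\le2b\sqrt n$ and
\[
\operatorname{div}Y-\ip Y{\nabla V}=\tr\Pi-\ip{yv}{yKv}\ge n/2-2\delta\|y\|^2\ge n/4 .
\]
Integrating by parts against $(\chi_\alpha\psi)^2$ gives $\E(\chi_\alpha\psi)^2\le256b^2n^{-1}\E|\nabla(\chi_\alpha\psi)|^2$. We sum over such $\alpha$ with the localization formula $\sum_\alpha|\nabla(\chi_\alpha\psi)|^2=|\nabla\psi|^2+\psi^2\sum_\alpha|\nabla\chi_\alpha|^2$ of \cite{CFKS}. The result is
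\[
\E\psi^2\mathbf 1_{\mathcal B}\lesssim n^{-1}\E\big(|\nabla\psi|^2+\psi^2\big).
\]
Since $\kappa\ge\delta-2\cdot\mathbf 1_{\mathcal A}-2\cdot\mathbf 1_{\mathcal B}$, this proves \eqref{eq:hardy} for large $n$.

\emph{Decay of the gradient.} Let $|F|\le1$. Let $P_t$ be the Langevin semigroup of $\nu$, and put $D(t)=\E_\nu|\nabla P_tF|^2$, a nonincreasing function. Since $\nabla^2V\succeq-1$, the reverse Poincar\'e inequality \cite[Theorem 4.7.2]{BGL} gives $|\nabla P_tF|\le2$ for $t\ge1$. With $\psi=|\nabla P_tF|$, Bochner's formula gives $D'\le-2\E_\nu(|\nabla\psi|^2+\kappa\psi^2)$. By \eqref{eq:hardy},
\[
D(t)\le e^{-\delta(t-1)}\min(D(0),4)+16\,\nu(\mathcal A)/\delta\qquad(t\ge1).
\]
For $T=n^2$, we obtain
\[
\Var_\nu F=2\int_0^TD(t)\,dt+\Var_\nu(P_TF)\lesssim D(0)+n^2\nu(\mathcal A)+\Var_\nu(P_TF).
\]

\emph{The remaining variance.} Since $U\ge0$ has bounded Hessian, $\sqrt U$ is $O(1)$-Lipschitz. By \eqref{eq:jensen}, $\gamma(U>L'n)\le e^{-cL'n}$ for large $L'$. We have $\nu\le e^{128\tau n}\gamma$ everywhere, and $\gamma\le e^{L'n}\nu$ on $\{U\le L'n\}$. The Gaussian Poincar\'e inequality gives
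\[
\Var_\nu(P_TF)\le\tau e^{128\tau n}\big(e^{L'n}D(T)+4e^{-cL'n}\big).
\]
Choose first $L'$ and then $b$ large. Then this bound and $n^2\nu(\mathcal A)$ are both at most $e^{-Ln}$ for large $n$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mean}}

\begin{proof}
(Proof of Proposition \ref{prop:mean})

\emph{A log-concave substitute.} Replace $w(t\mid a_i)$ outside the window $|t-a_i|\le a_i/(64\tau)$ by its tangent lines at the endpoints. This turns $U_a$ into a function $\tilde U$ with $0\le\tilde U\le U_a$. The new slopes are at most $1/(2\tau)$ in absolute value. Hence $\tilde\nu\propto e^{-\tilde U}\cN(m,C)$ is $1/(2\tau)$-strongly log-concave. Until the last step, $\E$ and $\Var$ refer to $\tilde\nu$.

Define $\xi,\ell\in\R^k$ by $\xi_i=\omega_i(|\phi_i|^2/n-a_i)$ and $\nabla_i\tilde U=\omega_i\ell_i\phi_i$. Proposition \ref{prop:w} gives $\omega_i^2(1+a_i)\le16$ and $\omega_ia_i\gtrsim1$. The window therefore contains $\{|\xi_i|\le c\}$. Moreover, $\ell_i=\theta_i(\xi_i)$ for a nondecreasing $O(1)$-Lipschitz function $\theta_i$ with
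\begin{equation}\label{eq:theta}
|\theta_i(t)-t|\lesssim t^2,\qquad|\nabla\ell_i|\lesssim n^{-1/2}.
\end{equation}

By \eqref{eq:jensen}, $\KL(\tilde\nu\,\|\,\cN(m,C))\lesssim k$. Talagrand's inequality gives a coupling $\phi=\phi^0+z$ with $\phi^0\sim\cN(m,C)$ and $\E|z|^2\lesssim n$. Together with strong log-concavity, this gives
\begin{equation}\label{eq:apriori}
\omega_i^4\,\E|\phi_i|^4\lesssim n^2,\qquad\E(\xi_i-\E\xi_i)^4\lesssim n^{-2},\qquad(\E\xi_i)^2\lesssim\E|z_i|^2/n .
\end{equation}
In particular, $\bar\ell=\E\ell$ satisfies $|\bar\ell|\lesssim1$.

\emph{Integration by parts.} Put $G_{ji}=\omega_j\omega_iC_{ji}\ip{\phi_j+m_j}{\phi_i}/n$. Write $|\phi_j|^2-|m_j|^2=\ip{\phi_j-m_j}{\phi_j+m_j}$ and integrate by parts in the first factor. For smooth $F$ of polynomial growth, this gives
\begin{equation}\label{eq:ibp}
\E\big[F\,(\xi+G\ell)_j\big]=\frac{\omega_j}n\sum_iC_{ji}\,\E\ip{\phi_j+m_j}{\nabla_iF}.
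\end{equation}
For fixed $u\in\R^k$, we have $(G^\top u)_i=\omega_i\ip{y_i}{\phi_i}/n$, where $y=(\phi+m)\Omega\diag(u)C$. By the Poincar\'e inequality,
\begin{equation}\label{eq:G}
\sum_i\Var(G^\top u)_i\lesssim\frac1{n^2}\Big(\E|y|^2+\sum_{i,j}u_j^2C_{ji}^2\,\omega_i^2\E|\phi_i|^2\Big)\lesssim\frac{|u|^2}n .
\end{equation}
Since $\sum_i\Var\ell_i\lesssim1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cov}
|\E[G(\ell-\bar\ell)]|\lesssim n^{-1/2}.
\end{equation}

\emph{The means are small.} Let $\cN(m',C')$ be the tilt of $\cN(m,C)$ by $e^{-n\ip{\bar\ell}\xi/2}$. With $\Lambda=\diag(\omega_i\bar\ell_i)$, we have $C'=(C^{-1}+\Lambda)^{-1}\preceq2\tau I$ and $m'=m-m\Lambda C'$. Thus $|C'-C|\lesssim|\bar\ell|$ and $|m'-m|\lesssim\sqrt n\,|\bar\ell|$, and so $\omega_i|m_i'|\lesssim\sqrt n$. Let $s$ be the mean of $\xi$ under $\cN(m',C')$. Then $|s|\lesssim|\bar\ell|$. Also $\ip{\bar\ell}s\le0$, because the tilt lowers the mean of $\ip{\bar\ell}\xi$ from zero.

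The proofs of \eqref{eq:ibp} and \eqref{eq:cov} remain valid with $(m',C',\xi-s,\ell-\bar\ell)$ in place of $(m,C,\xi,\ell)$. Taking $F=1$ gives $|\E\xi-s|\lesssim n^{-1/2}$. Hence $\ip{\bar\ell}{\E\xi}\le O(n^{-1/2})|\bar\ell|$.

In the other direction, we claim that $\bar\ell_i\,\E\xi_i\ge c\bar\ell_i^2-O(|\bar\ell_i|/n)$. Note that $\bar\ell_i=\theta_i(\E\xi_i)+O(n^{-1/2})$. If $|\E\xi_i|$ exceeds a large multiple of $n^{-1/2}$, then \eqref{eq:theta} and monotonicity show that $\bar\ell_i$ has the sign of $\E\xi_i$ and that $|\bar\ell_i|\lesssim|\E\xi_i|$. Otherwise, \eqref{eq:theta} gives $|\bar\ell_i-\E\xi_i|\lesssim1/n$. The claim holds in both cases. Summing over $i$, we conclude that
\begin{equation}\label{eq:smallmeans}
|\bar\ell|+|\E\xi|\lesssim n^{-1/2},\qquad\E\ell_i^4+\E\xi_i^4\lesssim n^{-2}.
\end{equation}

\emph{Linearization.} The mean of $G$ under $\cN(m,C)$ is $N-I$. Put $\Delta=G-(N-I)$ and
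\[
\eta=\xi+G\ell-N\ell=(\xi-\ell)+\Delta\ell .
\]
We show that $\E|\eta|^2\lesssim1/n$. For $\xi-\ell$, this follows from \eqref{eq:theta} and \eqref{eq:smallmeans}.

The coupling gives $(\E\Delta_{ji})^2\lesssim C_{ji}^2(\E|z_j|^2+\E|z_i|^2)/n$, so $|\E\Delta|\lesssim1$. By \eqref{eq:G}, also $\E|\Delta|^2\lesssim1$. By \eqref{eq:cov} and \eqref{eq:smallmeans}, $|\E[\Delta\ell]|\lesssim n^{-1/2}$. To bound the variance, we differentiate $\Delta_{ji}\ell_i$ through $\ell_i$, through $\phi_i$ in $G_{ji}$, and through $\phi_j$ in $G_{ji}$. The Poincar\'e inequality gives
\[
\sum_j\Var(\Delta\ell)_j\lesssim\E\Big[\frac{|\Delta|^2}n+\frac1{n^2}\sum_{i,j}C_{ji}^2\ell_i^2\omega_j^2|\phi_j+m_j|^2+\frac1{n^2}\sum_i\ell_i^2\omega_i^2|\phi_i|^2\Big].
\]
By \eqref{eq:apriori} and \eqref{eq:smallmeans}, this is $O(1/n)$, as required.

\emph{The formula.} Put $\zeta_i=\omega_i\ip{\phi_i-m_i}{Hm_i}/n$. The coupling and the Poincar\'e inequality give $\E|\zeta|^2\lesssim\|H\|^2$. Since $(\E\phi-m)C^{-1}=-\E\nabla\tilde U$,
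\begin{equation}\label{eq:last}
\ip{(\E\phi-m)C^{-1}}{Hm}=-n\ip{\bar\ell}{\Omega d}-n\,\E\ip\ell\zeta .
\end{equation}
The first term on the right is $O(\sqrt n\,|\Omega d|)$. For the second, take $F=\zeta_i$ in \eqref{eq:ibp}. This gives
\[
n\,\E\big[(N\ell+\eta)\zeta^\top\big]=\dot N+D,\qquad D_{ji}=\omega_j\omega_iC_{ji}\ip{\E z_j}{Hm_i}/n,
\]
and $|D|\lesssim\|H\|$. Multiply by $N^{-1}$ and take the trace. Since $N\succeq I$,
\[
n\,\E\ip\ell\zeta=\tr(N^{-1}\dot N)+O\big(\sqrt k\,|D|+n\sqrt{\E|\eta|^2\,\E|\zeta|^2}\big)=\tr(N^{-1}\dot N)+O(\sqrt n\,\|H\|).
\]
With \eqref{eq:last}, this proves \eqref{eq:mean} for $\tilde\nu$.

\emph{Return to $\nu_{m,C}$.} Outside the $i$-th window, $|\ell_i|\ge c$. By \eqref{eq:theta}, \eqref{eq:smallmeans} and Gaussian concentration, $\tilde\nu(\tilde U\ne U_a)\le e^{-cn}$. Since $\tilde U\le U_a$, the density of $\nu_{m,C}$ with respect to $\tilde\nu$ is at most $1+2e^{-cn}$. This gives the variance bound. By the Cauchy--Schwarz inequality, it also shows that the means of $\phi$ under the two measures differ by $O(e^{-cn/2})$. Since $|Hm|\lesssim n\|H\|$, the formula \eqref{eq:mean} holds for $\nu_{m,C}$.
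\end{proof}

\section{Discussion}\label{sec:discussion}

At fixed temperature, spherical lifting makes local dynamics fast for all bounded interactions once $n/k$ exceeds $1/2$, and it does not do so for any smaller fixed ratio. In the worst case, these dynamics thus need far more lifting than the $\sqrt{2k}$ dimensions that make the semidefinite relaxation exact. They need only half as much as log-concavity of the Gram matrix would require.

Two questions remain open. First, the constant in Theorem \ref{thm:fast} depends on $\beta$, and our proof does not control this dependence. The constant $k/2$ in Theorem \ref{thm:matrix} is free of any scale, which suggests that the Langevin gap may be polynomial uniformly in $\beta$. Second, we do not treat the window $n=k/2+o(k)$. There the margin in \eqref{eq:margin} is $o(n)$, and a sharper estimate of the remainder in Proposition \ref{prop:heavy} would be needed.

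\paragraph{Correction to the last assertion of Theorem \ref{thm:slow}.}
The assertion on $B$ is proved for $\tr(BS)/\min(k,8n)$, and it should be read with this normalization. For $k\le8n$ this is the statement as printed. For $k>8n$ it is not claimed with the normalization $1/k$. The last paragraph of Section \ref{sec:slow} uses only that the sites outside the subsystem are left uncoupled; the vectors $v_j$ and the clusters mentioned there play no role. The two gap bounds of Theorem \ref{thm:slow} hold as stated for all $k$.

\end{document}
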